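# How Large Can a Rational Sampling Bias Be? An Exact Ceiling on the Preference for Accessible Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Mens and Denrell (2011) argued that most rational learners come to favor an alternative whose payoffs they always observe over one whose payoffs they observe only by choosing it. We determine how large this majority can be. Suppose qualities are independent draws from a known continuous prior with finite mean, and all alternatives share one family of payoff distributions. We give an exact formula for the supremum, over such families, of the long-run share of optimal learners who favor an accessible alternative. With one alternative of each kind, it equals 3/4 for a uniform prior and is at most 1 − 1/(2e) for a log-concave prior. It depends neither on the discount factor nor on the probability of incidental observation, provided that this probability is positive. The payoff distributions used to approach the ceiling are artificial. Along a family of increasingly skewed priors, however, ordinary success-or-failure payoffs bring the share to 100% at the fastest rate the ceiling permits. The proofs do not use the index policy of the original analysis, which we show need not be optimal.

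*Keywords:* learning, sampling, judgment biases, rational analysis, bandit problems

---

People avoid what has disappointed them, and so they seldom learn that a disappointment was bad luck (Denrell, 2005; Denrell & March, 2001). Le Mens and Denrell (2011) argued that the resulting bias requires no naivety. Their decision maker is a Bayesian who chooses repeatedly between an action *I*, whose payoff she always observes, and an action *S*, whose payoff she observes only if she selects it. Although each action is equally likely to be superior, more than half of such decision makers end up favoring *I*.

That conclusion concerns the direction of the bias. To decide whether it can account for an observed preference, one also needs to know how large the bias can be. In the authors' 20-period simulation, 55% of decision makers choose *I* in the last period. Could the share be 70%, or 99%, when the actions differ only in access to information?

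In this article, we find the least upper bound on the long-run share for every continuous prior with finite mean and for any number of actions of either kind. Suitable payoff distributions approach this bound however patient the decision maker is and however rare incidental observations are. We also construct a common prior under which Bernoulli payoffs lead almost everyone to favor *I*, although *S* is superior for half of them.

Earlier work has approached the question from two sides. On one side, Rothschild (1974) and Brezzi and Lai (2000) showed that optimal learning can fail with positive probability. Banihashem, Hajiaghayi, Shin, and Slivkins (2023) quantified such failures for myopic learners in standard bandits. Denrell (2024) showed that most Bayesians underestimate an alternative in a two-period normal model, and Gossner, Steiner, and Stewart (2021) showed that directing attention toward an item can raise demand for it. On the other side, Benoît and Dubra (2011) and Kamenica and Gentzkow (2011) characterized the beliefs that Bayesians can hold when information may be designed freely.

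Our upper bound belongs to the second tradition. It follows from a martingale inequality of Blackwell and Dubins (1963), whose extremal case was described by Dubins and Gilat (1978). Our contribution is the matching lower bounds. They hold even though the only information consists of independent payoffs, all actions generate payoffs in the same way, and the decision maker herself decides optimally what to sample.

We begin with the uniform prior, then state the general result, and then turn to Bernoulli payoffs. Proofs are in the Appendix.

## A Simple Setting

Suppose the qualities (mean payoffs) $u^S$ and $u^I$ are independent and uniform on $(0,1)$. We leave open how payoffs are distributed around these means.

### Why the Share Cannot Exceed Three Quarters

Consider the decision makers for whom $u^I=y$. All of them eventually learn $y$. Suppose a fraction $v$ of them end with an estimate of *S* below $y$. Bayesian estimates are correct on average, so the mean quality of *S* in this group is below $y$. But even the worst fraction $v$ of qualities has mean $v/2$. Hence $v\le\min(2y,1)$, and averaging over $y$ gives $3/4$.

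### How the Share Can Approach Three Quarters

Equality requires that *S* be abandoned precisely when $u^S<2y$. This would happen if a myopic decision maker knew $y$ and learned about *S* from the top down. She would first learn whether *S* is in the best percentile, then whether it is in the second best, and so on. After learning that $u^S<x$, she would estimate it at $x/2$, and she would stop at $x=2y$.

The difficulty is that *I* must be revealed in the same way as *S*. If both are revealed from the top down, the two estimates fall together and the superior action is identified first. The bias then disappears.

We therefore add a preliminary phase in which only very weak clues arrive. They hardly move the estimates, but they almost always put *S* slightly behind at some point and keep it there for the rest of the phase. Learning about *S* pauses while learning about *I* continues. By the time anything important is learned about *S*, the quality of *I* is essentially known.

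Two obstacles remain. Independent and identically distributed payoffs must deliver information on this schedule, and a forward-looking decision maker must be willing to pause. We deal with both by letting payoffs work like the pieces of a puzzle, which reveal nothing until enough have been collected. The device is Shamir's (1979) secret sharing. When the next clue is many pieces away, its discounted value is too small to justify exploration.

## A General Result on the Size of the Asymmetry

### Model

There are $k\ge1$ *selective* actions and $m\ge1$ *accessible* actions. Their qualities are independent draws from a known continuous distribution function $F$ with finite mean $\mu$. An action of quality $u$ generates independent payoffs from a distribution $P_u$ with mean $u$. The *payoff family* $(P_u)$ is known and is the same for all actions, and payoffs have finite absolute mean under the prior.

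In each period the decision maker selects one action, and she receives and observes its payoff. She also observes a payoff of each unselected accessible action, independently with probability $p\in(0,1]$. Her estimates are posterior means. A policy, which may be randomized, is *optimal* if it maximizes expected total payoff with discount factor $\delta\in(0,1)$. The feedback structure in the theorem of Le Mens and Denrell (2011) is the case $k=m=p=1$.

All estimates converge. We write $\beta$ for the probability that some accessible action has a higher limiting estimate than every selective action, and we call it the *long-run share*. An accessible action is truly the best with probability $m/(k+m)$.

### The Optimal Policy

Lemma 2 of Le Mens and Denrell (2011) states that it is optimal to compare the Gittins index of *S* with the estimate of *I*. This is not true in general, because it can pay to learn about *I* before deciding whether to explore *S*. The Appendix gives a counterexample.

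We use instead a necessary condition that every optimal policy satisfies (Lemma 4). An action is not selected if its estimate trails another by more than the discounted sum of its expected future upward revisions. This condition implies that $\beta\ge m/(k+m)$. It also implies that $\beta$ is the probability that all selective actions are *abandoned*, that is, selected only finitely often.

### Beliefs and Choices Under an Optimal Policy: The Ceiling

Let $Q$ be the left-continuous quantile function of $F$. Define

$$b(v)=\frac1v\int_0^vQ(w)\,dw,\qquad C(F)=1-\int_0^1F\big(b(v)\big)^m\,k\,v^{k-1}\,dv .$$

Here $b(v)$ is the mean of the worst fraction $v$ of qualities.

**Theorem 1.** *Fix $F,k,m,p,\delta$ as in the model.*

*(i) For every payoff family and every policy, optimal or not, $\beta\le C(F)$.*

*(ii) For every $\varepsilon>0$ there is a payoff family under which every optimal policy has $\beta>C(F)-\varepsilon$.*

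*(iii) If $p=1$, the family in (ii) can be chosen to have the following additional property. There is a period in which, under every optimal policy and with probability above $1-\varepsilon$, every selective action has a higher estimate than every accessible action.*

Parts (i) and (ii) identify the supremum of $\beta$ over payoff families. Neither $\delta$ nor $p$ appears in it. Part (iii) shows that a restriction to the long run is essential, because almost the entire population can hold the opposite preference along the way.

**Corollary 2.** *If $F$ is uniform on an interval, then*

$$C(F)=1-2^{-m}\frac{k}{k+m}.$$

*If $\log F$ is concave, as it is when $F$ has a log-concave density, then*

$$C(F)\le1-e^{-m}\frac{k}{k+m},$$

*with equality when $-u$ is exponentially distributed.*

For $k=m=1$, the ceiling is 75% with a uniform prior and at most $1-1/(2e)\approx81.6\%$ with a log-concave prior. With a uniform prior, a single accessible action can win a majority against any number of selective rivals.

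### Robustness: Bernoulli Payoffs

One might suspect that large biases require puzzle-like payoffs. They do not. For $0<\alpha<1$, let $F_\alpha$ be the distribution of

$$u=\frac{1-z}{2},\qquad\text{where }P(z\le x)=x^\alpha\text{ for }0\le x\le1 .$$

Each action is a coin with a defect $z$ whose order of magnitude is unknown.

**Theorem 3.** *Suppose the prior is $F_\alpha$, and an action of quality $u$ pays 1 with probability $u$ and 0 otherwise. Fix $k,m,p,\delta$ and let $\alpha\to0$. Then $\beta\to1$, uniformly over optimal policies. If $k=m=1$, then, again uniformly,*

$$1-\beta\;\sim\;1-C(F_\alpha)\;\sim\;\alpha\log(1/\alpha).$$

For these priors and two actions, no payoff family and no sampling policy can make the dissenting minority asymptotically smaller than it is with optimally sampled coin flips.

The intuition is as follows. As long as no defect has been detected, the estimated defect after $n$ observations is about $\alpha/\sqrt n$ times a fluctuating factor. An action that continues to be observed therefore tends to look better and better. If bad luck interrupts the sampling of *S*, its estimate is frozen while that of *I* improves. There is a new opportunity for this to happen at every time scale.

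## Theoretical Implications

Rationality alone places no bound below 100% on the long-run preference for an accessible action, even with identical priors and Bernoulli payoffs. Any bound must come from assumptions about the environment. If only the prior is specified, $C(F)$ is the best possible one.

The results have limits. The family in Theorem 1(ii) depends on $\delta$ and $p$ and involves very noisy payoffs, so the theorem does not say that patience is irrelevant in a fixed environment. In Theorem 3, qualities are usually very close, so most mistakes are cheap. The mistakes in Theorem 1 need not be cheap. In the simple setting, the construction makes *S* abandoned exactly when $u^I>u^S/2$, apart from an event of probability below $2\varepsilon$. We have not determined the largest share for a uniform prior when payoffs must be Bernoulli or normal.

## Empirical Implications

The ceiling gives a test of the rational account that requires no model of exploration. Suppose an experimenter draws the two qualities independently from an announced uniform distribution. A long-run share above 75% then cannot be explained by Bayesian estimates under any sampling policy. Theorem 1(iii) warns that shares at a finite time may be far from their limit. If the quality of *I* is disclosed at the outset, however, the proof of Part (i) gives the same bound in every period.

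## Conclusion

Unequal access to information can produce far more than a slight majority among rational learners. How much more is determined by the prior through an explicit formula. For sufficiently skewed priors, occasional free observations of one of two ex ante identical coins make nearly everyone prefer that coin.

## Appendix: Proofs

### Notation

As is standard, we write the payoffs of each action $i$ in advance on a *tape* and read one entry per observation. The *count* of an action is the number of entries read before the current period. Let $\mathcal F^i_n$ be generated by the first $n$ entries, and let $x^i_n=E[u^i\mid\mathcal F^i_n]$. This is the estimate of $i$ when its count is $n$. By the law of large numbers and martingale convergence, $x^i_n\to u^i$ almost surely.

From now on $S$ denotes any selective action and $I$ any accessible one. Let $W_r=W_r^{SI}$ indicate that $I$ is observed when $S$ is selected for the $r$th time. These indicators can be drawn in advance as independent Bernoulli($p$) variables, independent of the tapes and qualities.

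Each $I$ is observed infinitely often, so its limiting estimate is $u^I$. The limiting estimate of $S$ lies in the countable set $\{u^S,x_0^S,x_1^S,\dots\}$, which is independent of $u^I$. Because $F$ is continuous, limiting ties between $S$ and $I$ have probability zero.

### Optimal Policies

**A counterexample to the index policy.** This example uses different priors for the two actions, as Lemma 2 of Le Mens and Denrell (2011) allows. Let $k=m=p=1$ and $\delta=3/4$, and let payoffs equal qualities. Let $u^S$ be uniform on $(0,1)$ and $u^I$ uniform on $(1/4,1)$. The Gittins index $\nu$ of $S$ solves $4\nu=\frac12+\frac32(1+\nu^2)$, so $\nu=2/3$. This exceeds $Eu^I=5/8$. The index policy therefore starts with $S$, and it earns at most $\frac12+3E\max(u^S,u^I)$.

Suppose instead that the decision maker starts with $I$ and observes $u^I=y$. If $y\ge2/3$, she keeps $I$ forever. Otherwise she tries $S$ once and then keeps the better action. Relative to the preceding bound, she gains $1/8$ in the first period. Her expected discounted loss afterward is

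$$\frac43\left[\int_{1/4}^{2/3}\frac{3y^2}{8}\,dy+\int_{2/3}^1\frac{3(1-y)^2}{2}\,dy\right]<\frac2{27}<\frac18 .$$

The index policy is thus strictly suboptimal.

We return to the model of the main text and define

$$B^i_n=\sum_{s\ge1}\delta^s\,E\big[(x^i_{n+s}-x^i_n)^+\mid\mathcal F^i_n\big].$$

**Lemma 4.** *Under any optimal policy:*

*(i) Almost surely, whenever action $i$ is selected with count $n$, no action has an estimate above $x^i_n+B^i_n$.*

*(ii) $\beta$ is the probability that all selective actions are abandoned, and $\beta\ge m/(k+m)$.*

*Proof.* (i) Suppose that, in some period and with positive probability, an optimal policy $\pi$ selects $i$ with count $n$ while an action $j$ has estimate $y>x^i_n+B^i_n$. Condition on such a history.

Consider selecting $j$ now and afterward running $\pi$ on a simulated history. The simulation treats $i$ as having been selected now. It replaces the unread part of the tape of $i$ by an independent draw from its conditional distribution, and it ignores further real observations of $i$. The current observation of $j$ is passed to the simulation with probability $p$ if $j$ is accessible, and it is withheld if $j$ is selective. All other observations are passed on.

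The simulated history has the same law as the history under $\pi$, jointly with the qualities of all actions other than $i$. It is also conditionally independent of $u^i$. Later selections of other actions therefore earn what they earn under $\pi$, and each later selection of $i$ earns $x^i_n$ in expectation.

Under $\pi$, a selection of $i$ made $s$ periods later earns the estimate of $i$ at that time. The count is then at most $n+s$, so this estimate is a conditional expectation of $x^i_{n+s}$. By Jensen's inequality, the deviation loses at most $E[(x^i_{n+s}-x^i_n)^+\mid\mathcal F^i_n]$ in that period. Its total gain is at least $y-x^i_n-B^i_n>0$, which contradicts optimality.

(ii) We omit the superscript $i$. We have $B_n\le\frac{\delta}{1-\delta}E[|u-x_n|\mid\mathcal F_n]$. For each fixed $h$,

$$E[|u-x_n|\mid\mathcal F_n]\le E[|u-x_h|\mid\mathcal F_n]+|x_h-x_n|\longrightarrow2|u-x_h| .$$

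Letting $h\to\infty$ shows that $B_n\to0$ almost surely. By (i), every action selected infinitely often has a maximal limiting estimate. Some action is selected infinitely often, and there are no limiting ties between the two kinds of action. This gives the first claim. If some $S$ is not abandoned, its limiting estimate is $u^S$, which must then exceed every $u^I$. This gives the second claim. ∎

### Proof of Theorem 1(i) and Corollary 2

Fix $y$. Let $A$ be the event that $x^S_n<y$ for some $n$, and suppose $v=P(A)>0$. Stopping at the first such $n$ gives $E[u^S\mid A]<y$. Every event of probability $v$ satisfies $E[u^S\mid A]\ge b(v)$, so $b(v)<y$. Because $b$ is increasing,

$$P\big(\inf_nx^S_n<y\big)\le P\big(b(V)<y\big)$$

for $V$ uniform on $(0,1)$. This is the inequality of Blackwell and Dubins (1963).

Let $y^*$ be the highest accessible quality, and let $V_1,\dots,V_k$ be independent uniform variables that are independent of $y^*$. The selective tapes are independent of each other and of $y^*$. Hence

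$$\beta\le P\big(\inf_nx^S_n<y^*\text{ for all }S\big)\le P\big(b(\max_iV_i)<y^*\big)=C(F).\tag{A1}$$

For a uniform prior, $F(b(v))=v/2$. If $\log F$ is concave, Jensen's inequality gives

$$\log F(b(v))\ge\frac1v\int_0^v\log w\,dw=\log v-1,$$

with equality when $\log F$ is linear on the support. Substitution in $C(F)$ proves the corollary. ∎

### Proof of Theorem 1(ii) and (iii)

**Step 1: Grades.** Put $V^i=F(u^i)$ and $V^*=\max_IV^I$. For an integer $K\ge2$, let $H$ be the event that $V^*>1/K$ and that every $S$ satisfies

$$V^S\le1-\tfrac1K,\qquad b\big(V^S+\tfrac1K\big)+\tfrac2K<Q\big(V^*-\tfrac1K\big).\tag{A2}$$

The function $b$ is continuous and $Q$ is left-continuous. Fatou's lemma and the equality in (A1) therefore give $\liminf_KP(H)\ge C(F)$. Fix $K$ with $P(H)>C(F)-\varepsilon/2$ and $m/K<\varepsilon/2$. The *grade* of a quality $u$ is $g=\max\{1,\lceil KF(u)\rceil\}$.

**Step 2: Weak clues.** Let $\xi_1,\xi_2,\dots$ be independent, each equal to $1/2$ or $3/2$ with equal probability. Put $Z_0=1$ and $Z_j=\xi_1\cdots\xi_j$. For independent copies $Z^S$ and $Z^I$, consider the event

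$$Z^S_j>\max_{j-1\le h\le J}Z^I_h\quad\text{for some }j\in\{1,\dots,J\}.\tag{A3}$$

Its probability tends to 1 as $J\to\infty$. Indeed, $\log(Z^S_j/Z^I_j)$ is a nondegenerate symmetric random walk. For any $\rho>2$, there is thus almost surely a first time $\tau$ with $Z^S_\tau\ge\rho Z^I_\tau$, and then $Z^S_{\tau+1}\ge\rho Z^I_\tau/2$. By the maximal inequality for nonnegative martingales, $Z^I$ subsequently reaches $\rho Z^I_\tau/2$ with probability at most $2/\rho$. Fix $J$ so that (A3) fails with probability below $\varepsilon/(8km)$.

We now make $\xi=(\xi_1,\dots,\xi_J)$ slightly informative. Choose a bounded function $\phi$ with $E[\phi(u)\mid g]=0$ and $E[u\phi(u)\mid g]=1$. For example, let $\phi$ take suitable opposite values on the lower and upper halves of each grade. Set

$$P(\xi\mid u)=2^{-J}\big[1-\kappa(Z_J-1)\phi(u)\big].$$

Here $\kappa>0$ is small enough that these probabilities are positive and that

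$$\kappa(3/2)^J<\min\Big\{\tfrac1K,\ \tfrac12\big(\mu-b(1-\tfrac1K)\big)\Big\}.\tag{A4}$$

Then $\xi$ keeps its original distribution, $\xi$ is independent of $g$, and $E[u\mid g,\xi]=E[u\mid g]-\kappa(Z_J-1)$.

Define bits $\omega_1,\dots,\omega_{J+K-1}$ as follows. For $j\le J$, the bit $\omega_j$ indicates that $\xi_j=3/2$. For $1\le l\le K-1$, the bit $\omega_{J+l}$ indicates that $g=K-l+1$. Then

$$E[u\mid\omega_1,\dots,\omega_j]=\mu-\kappa(Z_j-1)\qquad(0\le j\le J),\tag{A5}$$

$$E[u\mid\omega_1,\dots,\omega_{J+l}]=b(1-l/K)-\kappa(Z_J-1)\qquad\text{on }\{g\le K-l\}.\tag{A6}$$

Fix $\gamma\in(0,1/K)$ smaller than $\kappa$ times the least distance between distinct possible values of $Z_0,\dots,Z_J$. Let $D=2\max_\omega E[|u|\mid\omega]$, where the maximum is over bit strings of positive probability.

**Step 3: The schedule.** Choose an integer $L\ge1$ with $D\delta^L/(1-\delta)<\gamma/2$. Put $n_0=0$. Choose $n_1<\dots<n_{J+1}$ successively, with gaps of at least $L$. By the law of large numbers, they can be taken so large that, with probability above $1-\varepsilon/8$, every pair $(S,I)$ satisfies

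$$\sum_{r\le n_j}W_r\ge n_{j-1}\quad(1\le j\le J),\qquad\sum_{n_J<r\le n_{J+1}}W_r\ge KL.\tag{A7}$$

Put $n_{J+l}=n_{J+1}+(l-1)L$ for $2\le l\le K-1$. Also put $n_{J+K}=\infty$ and $N=n_{J+1}+KL$. Bit $r$ will be revealed by observation $n_r$.

**Step 4: The payoff family.** Choose a prime $q$ and $\eta\in(0,1)$ so that $\zeta=N\eta+N^2/(q-1)$ satisfies

$$(k+m)\zeta<\varepsilon/8,\qquad D\zeta/(1-\delta)<\gamma/2 .$$

For each bit $\omega_r$, let $f_r$ be a polynomial over the field $\mathbb F_q$ with degree less than $n_r$ and constant term $\omega_r$. Its other coefficients are independent and uniform. The *label* $\theta=(f_1,\dots,f_{J+K-1})$ takes finitely many values.

The payoff distribution must depend on $u$ alone, so we remove the randomness from the label. The theorem of Dvoretzky, Wald, and Wolfowitz (1951) states the following. If $F$ is atomless, then for any finite-valued random label and any finite list of integrable functions $\chi(u)$, there is a measurable deterministic label $\theta(u)$ that preserves $E[\chi(u)\mathbf 1\{\theta=\theta_0\}]$ for every listed $\chi$ and every value $\theta_0$. We apply it to $1$, $u$, $|u|$, and the indicators of the grades. The new label has the same distribution as the old one and gives the same conditional means of $u$ and $|u|$. It still identifies the true grade almost surely.

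Define $P_u$ as follows.

- With probability $\eta$, the payoff is $(u+\text{standard normal noise})/\eta$.
- Otherwise it is a *message*. Draw a uniform nonzero point $w\in\mathbb F_q$. Encode $(w,f_1(w),\dots,f_{J+K-1}(w))$ injectively as a positive integer, and multiply it by an independent fair sign.

The mean of $P_u$ is $u$. Payoffs of the first kind are almost surely not integers, so the two kinds can be told apart.

**Step 5: Estimates.** Call a tape *regular up to $n$* if its first $n$ entries are messages with distinct points $w$. A tape is regular up to $N$ with probability at least $1-\zeta$.

Suppose a tape is regular up to $n$, where $n_r\le n<n_{r+1}$. The likelihood of its entries depends on $u$ only through $\theta$. We may therefore compute the posterior means of $u$ and $|u|$ with the original random label.

If $h>r$, the $n$ observed values of $f_h$ are uniform on $\mathbb F_q^n$ whatever $(u,\omega)$ may be. This is because $f_h$ has at least $n$ free coefficients and the points are distinct and nonzero. If $h\le r$, interpolation determines $f_h$. The observed values then have likelihood $q^{-(n_h-1)}$ when $\omega_h$ equals the interpolated constant term, and zero otherwise. Consequently,

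$$x_n=E[u\mid\omega_1,\dots,\omega_r],\qquad E[|u-x_n|\mid\mathcal F_n]\le D.\tag{A8}$$

Now let $n=n_r$ with $1\le r\le J+K-1$. For $s<L$, we have $x_{n+s}=x_n$ unless regularity is lost in the next $s$ entries. That event belongs to $\mathcal F_{n+s}$. Given $\mathcal F_n$, it is independent of $u$ and has probability at most $\zeta$. Thus $E[|x_{n+s}-x_n|\mid\mathcal F_n]$ is at most $D\zeta$ for $s<L$, and it is at most $D$ for all $s$. On a tape that is regular up to $n_r$, it follows that

$$B_{n_r}\le\frac{D(\zeta+\delta^L)}{1-\delta}<\gamma.\tag{A9}$$

**Step 6: The head start.** Let $G$ be the event that all tapes are regular up to $N$ and that all pairs satisfy (A3) and (A7). Then $P(G)>1-\varepsilon/2$. We work on $G$ under any optimal policy.

Fix a pair $(S,I)$ and take $j$ as in (A3). When $S$ has count $n_j$, the count of $I$ is at least $n_{j-1}$, by (A7). If the count of $I$ is also below $n_{J+1}$, then (A3), (A5), and (A8) show that its estimate exceeds that of $S$ by more than $\gamma$. By (A9) and Lemma 4(i), $S$ is not selected. Therefore:

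> (∗) Every selection of $S$ after its $n_J$th occurs in a period in which $I$ has count at least $n_{J+1}$.

By (∗) and the second part of (A7), the count of $I$ is at least $N$ whenever the count of $S$ is at least $n_{J+1}$. The grade of $I$ is then known. Its estimate is then at least $Q(V^I-1/K)$, provided that $V^I>1/K$.

**Step 7: Conclusion.** Suppose $H$ also occurs, and let $I$ be the best accessible action. Every $S$ has a grade $g\le K-1$. If its count reaches $n_{J+K-g}$, then (A4), (A6), and (A8) bound its estimate by $b(V^S+1/K)+1/K$. By (A9), its value of $B$ is below $1/K$. The estimate of $I$ is at least $Q(V^*-1/K)$ from then on. By (A2) and Lemma 4(i), $S$ is never selected again. Thus all selective actions are abandoned on $G\cap H$, and

$$\beta\ge P(G\cap H)>C(F)-\varepsilon .$$

This proves (ii).

For (iii), let $p=1$ and consider period $n_{J+1}+1$. Every accessible action has count $n_{J+1}$, and it had a smaller count in all earlier periods. On $G$, every selective action therefore has count at most $n_J$, by (∗). Suppose no accessible action has grade $K$, which fails with probability at most $m/K<\varepsilon/2$. By (A5), (A6), and (A8), the selective estimates are then at least $\mu-\kappa(3/2)^J$, and the accessible estimates are at most $b(1-1/K)+\kappa(3/2)^J$. Inequality (A4) completes the proof. ∎

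### Proof of Theorem 3

We first show that fair coins soon produce a run of bad luck for $S$ that $I$ never matches.

**Lemma 5.** *Let $d^S$ and $d^I$ be simple symmetric random walks started at 0, and let $W_r$ be Bernoulli($p$) variables, all independent. There is $R\ge1$, depending only on $p$, with the following property. For each $n_*$ there is $c\in(0,1/2]$ such that, with probability $1-O(N^{-c})$ as $N\to\infty$, some $n\in[n_*,N]$ satisfies*

*(a) $W_1+\dots+W_n\ge pn/2$;*

*(b) $R\sqrt n\le d^S_n\le(R+1)\sqrt n$;*

*(c) $t^{-1/2}\exp\big((d^I_t)^2/t\big)\le R/(1200\sqrt n)$ for all $t\ge pn/2$.*

*Proof.* Consider either walk $d$. Block 1 consists of steps 1 to 4, and block $i\ge2$ consists of the steps in $(4^{i-1},4^i]$. Let $2^iY_i$ be the largest absolute displacement during block $i$, measured from the start of the block. The $Y_i$ are independent, and Hoeffding's maximal inequality gives $P(Y_i>y)\le2e^{-y^2/2}$.

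For a constant $A$, say that $i$ *spoils* $j$ if $Y_i^2>A+|i-j|/100$. Call $j$ *clean* if no $i$ spoils it. Index $i$ spoils at most $U_i=(1+200Y_i^2)\mathbf 1\{Y_i^2>A\}$ indices. By the tail bound, we can fix $A$ so that $Ee^{U_i/800}\le e^{1/16000}$ for all $i$. Markov's inequality then gives

$$P\Big(\sum_{i\le2J}U_i\ge J/5\Big)\le e^{-J/8000}.$$

The probability that some $i>2J$ spoils some $j\le J$ is at most $\sum_{i>2J}2e^{-(i-J)/200}$. Hence, except with probability exponentially small in $J$, each walk has at most $J/5$ unclean indices in $\{1,\dots,J\}$.

Suppose $j$ is clean and $t$ is in block $i$. By the Cauchy–Schwarz inequality,

$$d_t^2\le\Big(\sum_{l\le i}2^l\Big)\Big(\sum_{l\le i}2^lY_l^2\Big)\le4^{i+1}\big(A+1+|i-j|/100\big).$$

It follows that

$$t^{-1/2}e^{d_t^2/t}\le2^{-j}\cdot2e^{16(A+1)}\cdot e^{0.16|i-j|}\,2^{\,j-i}.$$

If $t\ge p4^j/2$, then $j-i\le\log_4(2/p)$. On that range $e^{0.16|i-j|}2^{j-i}$ is bounded, because $e^{0.16}<2$. We can therefore fix $R$ so that (c) holds at $n=4^j$ whenever $j$ is clean for $d^I$.

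Let $j_0$ be a large constant with $4^{j_0}\ge n_*$. Call $j\in(j_0,J]$ *eligible* if it is clean for $d^I$ and $|d^S_{4^{j-1}}|\le2^j\sqrt{A+1}$. The second condition holds whenever $j-1$ is clean for $d^S$. Thus at least $J/2$ indices are eligible, except with exponentially small probability.

Now reveal all of $d^I$, and then reveal $d^S$ and $W$ block by block. The eligibility of $j$ is known before block $j$ is revealed. If $j$ is eligible, the central limit theorem and the law of large numbers show that (a) and (b) hold at $n=4^j$ with conditional probability at least some $c_0>0$, provided that $j_0$ is large enough. The probability that there are at least $J/2$ eligible indices and that all of them fail is at most $(1-c_0)^{J/2}$. Taking $J=\lfloor\log_4N\rfloor$ proves the lemma. ∎

Write $\lambda=\log(1/\alpha)$ for the rest of the proof.

**Step 1: The ceiling.** Let $k=m=1$. Since $Ez\le\alpha$, the largest fraction $v$ of the defects has mean at most $\alpha/v$. Hence $F_\alpha(b(v))\ge1-(\alpha/v)^\alpha$, and Theorem 1(i) gives

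$$1-\beta\ge1-C(F_\alpha)\ge1-\frac{\alpha^\alpha}{1-\alpha}=(1+o(1))\,\alpha\lambda .$$

By Lemma 4(ii), both claims of the theorem will follow if we prove, for arbitrary $k$ and $m$ and for each $S$, that

$$P(S\text{ is not abandoned})\le(1+o(1))\,\alpha\lambda.\tag{A10}$$

Fix a pair $(S,I)$, and take $R$ from Lemma 5.

**Step 2: Posterior bounds.** Let $d_n$ be the number of failures minus the number of successes among the first $n$ entries of a tape. The posterior density of $z$ is proportional to $z^{\alpha-1}\ell_n(z)$, where

$$\ell_n(z)=(1+z)^{(n+d_n)/2}(1-z)^{(n-d_n)/2}.$$

Write $\hat z_n$ for the posterior mean, so that $x_n=(1-\hat z_n)/2$.

For $n\ge2$, restricting the integral to $z\le1/n$ gives $\alpha\int_0^1z^{\alpha-1}\ell_n\,dz\ge n^{-\alpha}/4$. With $f=(n+d_n)/2$, the standard entropy bound on binomial coefficients gives $2^{-n}\binom nf\ge e^{-d_n^2/n}/\sqrt{2n}$. Therefore

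$$\int_0^1z^\alpha\ell_n\,dz\le\int_{-1}^1\ell_n\,dz=\frac{2^{n+1}}{(n+1)\binom nf}\le\frac{3e^{d_n^2/n}}{\sqrt n}.$$

It follows that

$$\hat z_n\le24\,\alpha\,n^{-1/2}e^{d_n^2/n}\qquad\text{if }n\ge2\text{ and }n^\alpha\le2.\tag{A11}$$

Next suppose that $R\sqrt n\le d_n\le(R+1)\sqrt n$, that $n\ge4(R+1)^2$, and that $n^\alpha\le2$. Then $\ell_n(z)=(1-z^2)^s(1+z)^{d_n}$ with $n/4\le s\le n/2$. Put $\psi(x)=e^{(R+1)x-x^2/4}$. We have $\ell_n(z)\le\psi(z\sqrt n)$ on $[0,1]$, and $\ell_n(z)\ge Rz\sqrt n/2$ on $[0,n^{-1/2}]$. Hence

$$\int_0^1z^\alpha\ell_n\,dz\ge\frac{R}{12\sqrt n},\qquad\int_0^1z^{\alpha+1}\ell_n\,dz\le\frac1n\int_0^\infty x\psi(x)\,dx,$$

and, for small $\alpha$,

$$\alpha\int_0^1z^{\alpha-1}\ell_n\,dz\le1+\alpha\int_0^\infty\frac{(\psi(x)-1)^+}{x}\,dx\le2 .$$

These bounds give $\hat z_n\ge\alpha R/(24\sqrt n)$. They also give $E[z^2\mid\mathcal F_n]\le M\hat z_n/\sqrt n$, where $M$ depends only on $R$.

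For Bernoulli payoffs, $E[(x_{h+1}-x_h)^+\mid\mathcal F_h]=\operatorname{Var}(u\mid\mathcal F_h)$, and the posterior variance is a supermartingale. Thus

$$B_n\le\frac{\delta}{(1-\delta)^2}\operatorname{Var}(u\mid\mathcal F_n)\le\frac{\delta M}{(1-\delta)^2\sqrt n}\cdot\frac{\hat z_n}{4}.$$

Fix $n_*\ge\max\{4(R+1)^2,\ 4/p,\ M^2\delta^2/(1-\delta)^4\}$, so that $B_n\le\hat z_n/4$ when $n\ge n_*$.

We obtain the following criterion for small $\alpha$. Suppose some $n\ge n_*$ with $n^\alpha\le2$ satisfies (a), (b), and

$$\hat z^I_t\le\frac{\alpha R}{50\sqrt n}\qquad\text{for all }t\ge pn/2.\tag{A12}$$

Then $S$ is abandoned. Indeed, when $S$ has count $n$, the count $t$ of $I$ is at least $pn/2$. Hence $\hat z^I_t<\hat z^S_n/2$, and so $x^I_t-x^S_n>\hat z^S_n/4\ge B^S_n$. Lemma 4(i) rules out a further selection of $S$.

**Step 3: Comparison with fair coins.** Take $c$ from Lemma 5. For a fixed $a>0$, put $N=\alpha^{-a}$ and $T=\lceil\alpha^{-2-4a}\rceil$. Define three events.

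- $D_a$ is the event that $z^S\le\alpha^a$ and $z^I\le\alpha^{1+3a}$.
- $G_a$ is the event that some $n\in[n_*,N]$ satisfies (a), (b), and (c), with (c) required only for $t\le T$.
- $H_a$ is the event that $|\hat z^I_t-z^I|\le\alpha^{1+a}$ for all $t\ge T$.

For small $\alpha$, we have $T^\alpha\le2$, and $S$ is abandoned on $D_a\cap G_a\cap H_a$. To see this, we check (A12). For $t\le T$, it follows from (c) and (A11). For $t\ge T$, it follows from $\hat z^I_t\le2\alpha^{1+a}$ and $\sqrt n\le\alpha^{-a/2}$.

We now bound the probabilities of the complements. Since $P(z>\alpha^s)=1-\alpha^{\alpha s}\le s\alpha\lambda$,

$$P(D_a^{\,\mathsf c})\le(1+4a)\,\alpha\lambda.\tag{A13}$$

By Pinsker's inequality, $n$ flips of a coin with defect $z$ are within total variation distance $z\sqrt n$ of fair flips. On $D_a$, we have $z^S\sqrt N+z^I\sqrt T=O(\alpha^{a/2})$. Lemma 5 therefore gives

$$P(G_a^{\,\mathsf c}\mid z^S,z^I)=O(\alpha^{ca})\qquad\text{uniformly on }D_a.\tag{A14}$$

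Finally, put $\Delta=z^I-d^I_T/T$. For $t\ge T$, we have $\hat z^I_t-z^I=E[\Delta\mid\mathcal F^I_t]-\Delta$. The inequalities of Hoeffding and Doob give $E\sup_{t\ge T}|\hat z^I_t-z^I|^r=O(T^{-r/2})$ for each fixed $r\ge2$, uniformly in $\alpha$. Markov's inequality with $r\ge\max\{2,1/a\}$ yields

$$P(H_a^{\,\mathsf c})=O(\alpha^{ar})=O(\alpha).\tag{A15}$$

**Step 4: Conclusion.** Let $a'=1/c$ and $0<a<a'$, so that $D_{a'}\subset D_a$. Apply Step 3 with $a$ on $D_a\setminus D_{a'}$, and with $a'$ on $D_{a'}$. By (A13) to (A15),

$$P(S\text{ is not abandoned})\le(1+4a)\,\alpha\lambda+(1+4a')\,\alpha\lambda\cdot O(\alpha^{ca})+O(\alpha).$$

None of these bounds depends on which optimal policy is used. Dividing by $\alpha\lambda$, letting $\alpha\to0$, and then letting $a\to0$ proves (A10). ∎
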